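# Efficiency of Least Squares Following Ancillary Adaptive Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, adapting the design to ancillary statistics improves maximum likelihood by an amount worth a bounded number of observations. This work asks what the same adaptation can do for ordinary least squares. The gain turns out to be a fixed fraction of the sample. For every non-normal error law with finite variance and Fisher information, and every model with at least two parameters, each fixed design is beaten at first order, in the Loewner order, by a two-stage ancillary design. The limiting minimax risk of least squares over all sequential designs is identified as the value of a Gaussian control problem, and ancillary designs attain it. As the number of parameters grows, design alone can bring least squares down to the Cramér–Rao bound. This happens if and only if an explicit index of the design region tends to zero. It happens for weighing designs and quadratic response surfaces, but not for the treatment model. The best possible rate of approach is found, with its constant.

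## 1 Introduction

Consider a sample from a location family, with sample mean $\bar y$ and an efficient equivariant estimate $\hat\eta$. The difference $\bar y-\hat\eta$ is a function of Fisher's configuration statistic [6], so it is ancillary. Conditioning on the configuration changes the mean square error (MSE) of the maximum likelihood estimate by a relative amount of order $n^{-1/2}$ [3]. For $\bar y$ the effect is far larger, because $\bar y-\hat\eta$ is a conditional bias of the same order as the standard error. An experimenter can see this bias and can place further observations to dilute it.

For example, take two treatments with Laplace errors. Give 40% of the runs to each, and give the last 20% to the treatment whose mean and median are further apart. Then report the two sample means. Whatever the true means are, the MSE relative to equal allocation tends to
$$\frac{25}{24}\Big(1-\frac1{3\pi}\Big)\approx0.931. \tag{1}$$
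The question studied here is how far this can go: *how much of the inefficiency of least squares can be removed by the design?*

### 1.1 The Model

Responses follow
$$y_j=\beta^Tf(x_j)+\varepsilon_j,\qquad x_j\in\mathcal X,\quad j=1,\dots,n,$$
where $\beta$ lies in a nonempty open set $B\subset\mathbb R^p$ and $p\ge2$. The errors are independent with a common density $g$, mean zero, and Fisher information $\mu$. Units are chosen so that their variance is one. The efficiency of least squares is then
$$e=1/\mu\in(0,1],$$
and $e=1$ only for normal errors. Conditions 7.1 and 7.2 are assumed throughout.

In a *sequential design*, $x_j$ may depend on all earlier data and on independent randomization. In an *ancillary design*, it depends only on differences between earlier responses taken at a common point. These are the configuration statistics used by Lane [14]. The least squares estimate is denoted $\tilde\beta$, and its loss is taken to be infinite if it is not unique. Following an ancillary design, the law of $\tilde\beta-\beta$ does not depend on $\beta$.

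### 1.2 Optimal Design

For a probability measure $\xi$ on $\mathcal X$, let $M(\xi)=\int ff^Td\xi$. These matrices form a compact convex set $\mathcal M$. A fixed design that rounds $\xi$ gives $n\,\mathrm{MSE}[\tilde\beta]\to M(\xi)^{-1}$, while the Cramér–Rao bound is $eM(\xi)^{-1}$. A fixed optimal design (FOD) optimizes a criterion of $M(\xi)$.

Call the model *standardized* if it is parametrized so that a $D$-optimal design $\xi^*$ has $M(\xi^*)=I$. The equivalence theorem [11] then gives $|f(x)|^2\le p$, and hence
$$\operatorname{tr}M\le p\le\operatorname{tr}M^{-1}\qquad(M\in\mathcal M). \tag{2}$$
Thus, for the loss $n|\tilde\beta-\beta|^2$, the FOD has limiting risk $p$ and the Cramér–Rao bound is $ep$.

### 1.3 Adaptive Designs

Lane [13, 14, 15] developed designs that steer the observed or conditional information. In the linear model the saving found in [14] is a bounded number of observations, proportional to the squared statistical curvature. Later work [16] improves a conditional form of the Cramér–Rao bound in the Loewner order, at order $n^{-2}$. The discussion in [14] remarks in passing that the FOD remains asymptotically optimal for least squares. Theorems 4.1 and 4.2 below show that, in the minimax sense, this holds exactly when the errors are normal. For every other law the improvement is of order $n^{-1}$, the order of the MSE itself.

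Work on sample means under adaptive sampling, such as [18], mainly bounds the harm done by adaptation. A closer analogy is fine stratification, which lets an unadjusted estimate reach an efficiency bound [1]. That method balances covariates that are seen before assignment. Here there are no such covariates, and the quantity to be controlled is part of the errors themselves. Gaussian limits for batched adaptive experiments are developed in [9].

## 2 Information and Conditioning

Let $\psi=-g'/g$. Since $E\varepsilon\psi(\varepsilon)=1$, an error splits as
$$\varepsilon=e\,\psi(\varepsilon)+\sqrt{1-e}\;\zeta(\varepsilon),\qquad E\zeta=E\zeta\psi=0,\quad E\zeta^2=1.$$
When $e=1$, take $\zeta(\varepsilon)=(\varepsilon^2-1)/\sqrt2$. With $f_j=f(x_j)$, put
$$M_n=\frac1n\sum_jf_jf_j^T,\qquad D_n=\frac1{\sqrt n}\sum_jf_j\zeta(\varepsilon_j),\qquad U_n=\sqrt n(\tilde\beta-\beta).$$

**Theorem 2.1.** *Let $\beta$ be drawn from a $C^1$ density with compact support in $B$. Take any sequential designs for which $M_n$ is almost surely nonsingular. If $(M_n,D_n,U_n)$ converges in law to $(M,D,U)$ along a subsequence, then $M$ is almost surely nonsingular and*
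$$U\mid M,D\ \sim\ N\big(\sqrt{1-e}\,M^{-1}D,\ eM^{-1}\big).$$

This is a convolution statement in the spirit of [8], with the extra component made explicit. The limiting conditional MSE is
$$eM^{-1}+(1-e)M^{-1}DD^TM^{-1}. \tag{3}$$
Under a fixed design $D\sim N(0,M)$, and (3) averages to $M^{-1}$. An adaptive design can make $M$ large in the direction of $D$. All proofs are in Section 7.

## 3 Adaptive Design

The vector $D_n$ can be recovered from the configuration statistics. For a sample of size $m$ with mean $\eta$, let $\hat\eta$ be a translation equivariant estimate such that
$$\sqrt m(\hat\eta-\eta)=\frac e{\sqrt m}\sum_{i=1}^m\psi(\varepsilon_i)+o_p(1). \tag{4}$$
Such an estimate exists when $g$ is known, and a single one serves for all symmetric $g$ (Section 7.1). For a stage with $m_i$ runs at the point $x_i$, define the ancillary vector
$$b=\frac1{\sqrt n}\sum_im_i(\bar y_i-\hat\eta_i)f(x_i). \tag{5}$$

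**Algorithm 1** (Staged ancillary design). Fix $k\ge2$ and positive fractions $t_1,\dots,t_k$ with sum one. For $l=1,\dots,k$:

1. Allocate $nt_l+O(1)$ runs by rounding a design $\xi_l=\xi_l(b_1,\dots,b_{l-1})$.
2. If $l<k$, compute $b_l$ from these runs by (5).

The rules $\xi_l$ are Borel, do not depend on $n$, and have a bounded number of support points. For $l<k$, the positive weights of $\xi_l$ and the least eigenvalue of $M(\xi_l)$ are required to be bounded away from zero.

The most useful special case is built on the following quantity. For a standardized model and $G\sim N(0,I_p)$, define the *contrast index*
$$\kappa=\frac1p\,E\min_{N\in\mathcal M}G^T(I+N)^{-1}G\ \in(0,1/2]. \tag{6}$$
Suppose that after the FOD is run, a random linear combination of the parameters is named, and as many runs again are devoted to it. Then $\kappa$ is the share of its expected variance that remains. The index does not involve the error law.

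**Algorithm 2** (Two-stage design for a standardized model). Let $\delta=\sqrt{2\kappa}/3$.

1. Allocate a fraction $1-\delta$ of the runs by a finitely supported $\xi^*$, and compute $b$.
2. Allocate the rest by a design that minimizes $b^T\{I+M(\xi)\}^{-1}b$.

Any Borel choice of minimizer with at most $p(p+1)/2+1$ support points may be used. Step 2 depends only on the direction of $b$. For symmetric errors, Algorithm 2 therefore needs no knowledge of $g$.

## 4 Efficiency of Ancillary Designs for Least Squares

### 4.1 Efficiency Relative to Fixed Designs

**Theorem 4.1.** *Let the errors be non-normal, and let $\xi$ be any finitely supported design with $M(\xi)$ nonsingular. There is a two-stage ancillary design such that, for every $\beta$,*
$$n\,\mathrm{MSE}[\tilde\beta]\to\Sigma,\qquad\text{where } M(\xi)^{-1}-\Sigma\text{ is positive definite}.$$

Taking $\xi$ to be a FOD shows that a number of observations proportional to $n$ can be saved under the $A$-, $D$- and $E$-criteria alike.

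### 4.2 Minimax Efficiency

Let $W$ be a standard Brownian motion in $\mathbb R^p$. A *control* is a progressively measurable process $A_t$ with values in $\mathcal M$. It produces
$$M=\int_0^1A_t\,dt,\qquad D=\int_0^1A_t^{1/2}\,dW_t.$$
Its *cost* is $Ec(M,D)$, where
$$c(m,z)=e\operatorname{tr}m^{-1}+(1-e)|m^{-1}z|^2$$
and $c=\infty$ for singular $m$. Let $V(e)$ be the infimum of the cost over all controls.

**Theorem 4.2.** *With the infimum taken over all sequential designs,*
$$\lim_{n\to\infty}\ \inf\ \sup_{\beta\in B}\ nE_\beta|\tilde\beta-\beta|^2=V(e).$$
*The limit is unchanged if only ancillary designs are allowed.*

Any positive definite quadratic loss reduces to this one by reparametrization. The error law enters only through $e$, and using information about $\beta$ in the design does not lower the limit. The value $V(1)$ is the risk of the FOD.

### 4.3 Efficiency Relative to the Cramér–Rao Bound

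For a standardized model let $v(e)=V(e)/p$. This is the fraction of the FOD's sample size that the best sequential design needs. The Cramér–Rao bound corresponds to $v(e)=e$.

**Theorem 4.3.** *In every standardized model,*
$$e(1-e)\kappa^2\ \le\ v(e)-e\ \le\ 3\sqrt\kappa.$$
*Moreover, Algorithm 2 satisfies $\limsup_n nE|\tilde\beta-\beta|^2/p\le e+3\sqrt\kappa$.*

For non-normal errors, Theorems 4.1–4.3 give $e<v(e)<1$ in every model. Along a sequence of models, $v(e)\to e$ if and only if $\kappa\to0$. Whether design can make least squares efficient is thus a property of the set $f(\mathcal X)$ alone. When any sequential design can do so, one interim analysis is enough.

## 5 Illustrative Examples

The following models are considered in standardized form. The last three are the examples of [14].

- *Spherical model:* $f(x)=x$ on the ball $|x|^2\le p$.
- *Weighing model:* $f(x)=x$ on $\{-1,0,1\}^p$.
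- *Quadratic model:* all polynomials of degree at most two on an $s$-dimensional cube.
- *Treatment and interaction models:* $\mathcal X$ has exactly $p$ points. Any such model is called *saturated*.

**Theorem 5.1.** *Let $0<e<1$.*

*(a) The spherical model has the smallest $v(e)$ among models with $p$ parameters. For this model, as $p\to\infty$,*
$$v(e)=e+3\Big\{\frac{e^2(1-e)}4\Big\}^{1/3}p^{-2/3}\{1+o(1)\},$$
*and two stages achieve this expansion.*

*(b) In the weighing and quadratic models, $v(e)\to e$ as the number of factors grows.*

*(c) In saturated models, for every $p$,*
$$v(e)\ge\max\Big\{e+\frac{e(1-e)}{\pi^2},\ \frac{\{e^2(1-e)\}^{1/3}}5\Big\},$$
*and $\limsup_{p\to\infty}v(e)\le6e^{2/3}$.*

Hotelling [10] showed that no fixed weighing design gives a least squares variance below $1/n$ for any object. By (b), with many objects an ancillary design brings the average MSE down to about $1/(n\mu)$. For Laplace errors this halves the number of weighings.

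The effect is substantial in moderate dimension. In the spherical model with $p=10$ and Laplace errors, placing the last sixth of the runs in the direction of $b$ gives a limiting risk ratio of $0.64$, by (12) below.

By (c), with many treatments the gain is unbounded as $e\to0$. The best ratio, however, has order $e^{2/3}$ rather than $e$.

## 6 Discussion

For maximum likelihood, ancillary adaptation is a second-order refinement. For least squares it acts at first order, and in a rich design region it can take the place of an efficient estimate. It never takes the minimax risk below the Cramér–Rao bound. The results therefore matter most when the analysis is fixed in advance and the design is not.

They also carry a warning. An ancillary design may be ignored in conditional inference [14], but it may not be ignored in the usual least squares inference. For the design in Section 7.3, the limit of the pivot $U_n^TM_nU_n$ has mean $p-(1-e)t\operatorname{tr}(AC)/2+O(t^2)$, where $\operatorname{tr}(AC)>0$. The limit is thus not $\chi^2_p$, and its mean is inflated if the sign of $t$ is reversed.

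All limits here take $n\to\infty$ with $p$ fixed, and finite-sample behavior is not examined. The value $V(e)$ is characterized and bounded, but no closed form is obtained.

## 7 Technical Details

### 7.1 Technical Conditions

**Condition 7.1.** The density $g$ is absolutely continuous, with mean zero, variance one and $\mu=E\psi^2<\infty$. Each $\varepsilon_j$ is independent of $x_j$ and the past.

**Condition 7.2.** The set $\mathcal X$ is a compact subset of a Euclidean space, $f$ is continuous, and $f(\mathcal X)$ spans $\mathbb R^p$.

Call $\chi$ *smooth* if it is a constant plus a $C_c^\infty$ function and $E\chi(\varepsilon)=0$. Smooth functions are dense among the centered elements of $L^2(g)$, and they satisfy $E\chi'=E\chi\psi$.

For known $g$, take $\hat\eta=\bar y+(e/m)\sum_i\chi(y_i-\bar y)$. For fixed smooth $\chi$, a Taylor expansion gives
$$\sqrt m(\hat\eta-\eta)=(1-eE\chi\psi)\sqrt m\,\bar\varepsilon+\frac e{\sqrt m}\sum_i\chi(\varepsilon_i)+o_p(1).$$
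Letting $\chi\to\psi$ in $L^2(g)$ slowly enough with $m$ gives (4).

Stone [19] constructed one translation equivariant estimate for which $\sqrt m(\hat\eta-\eta)\to N(0,1/\mu)$ for every symmetric $g$ with finite information. Equivariance makes it regular, and an efficient regular estimate satisfies (4) by [20, Lemma 8.14].

### 7.2 Proof of Theorem 2.1

The argument uses integration by parts in the parameter, as in the van Trees inequality [7]. Let $S_n=n^{-1/2}\sum_jf_j\psi(\varepsilon_j)$. This martingale is bounded in $L^2$, and the normal equations give
$$eS_n=M_nU_n-\sqrt{1-e}\,D_n. \tag{7}$$
Choose a smooth $\chi$ with $E(\chi-\zeta)^2\le\rho^2$. Define $D_n'$ like $D_n$ with $\chi$ in place of $\zeta$, and put $J_n=n^{-1}\sum_j\chi'(\varepsilon_j)f_jf_j^T$. Then $E|D_n'-D_n|^2=O(\rho^2)$. Since $E\chi'=E(\chi-\zeta)\psi=O(\rho)$, also $E\|J_n\|=O(\rho)+o(1)$.

Hold the responses and any randomization fixed, and apply $n^{-1/2}\nabla_\beta$. The derivatives of $M_n$, $D_n'$, $U_n$ and the log likelihood are $0$, $-J_n$, $-I$ and $S_n$, respectively. Let $F(m,z,u)\in C_c^\infty$ be evaluated at $(M_n,D_n',U_n)$. Integration by parts in $\beta$ gives
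$$E[FS_n]=E[\nabla_uF]+E[J_n\nabla_zF]+O(n^{-1/2}),$$
where the last term comes from the prior density.

Replacing $D_n'$ by $D_n$ changes the first two expectations by $O(\rho)$. Use (7), let $n\to\infty$, and then let $\rho\to0$. The result is
$$E\big[F(M,D,U)\,(MU-\sqrt{1-e}\,D)\big]=e\,E[\nabla_uF(M,D,U)].$$

Apply this to products of a test function in $(m,z)$ and a member of a countable dense family of test functions in $u$. For almost every $(M,D)$, the conditional law $\nu$ of $U$ then satisfies $e\nabla\nu=-(Mu-\sqrt{1-e}\,D)\nu$ in the sense of distributions. Hence $\nu$ has a density proportional to
$$\exp\{-u^TMu/(2e)+\sqrt{1-e}\,u^TD/e\}.$$
This is integrable only if $M$ is nonsingular, and it is then the stated normal law. $\square$

### 7.3 Proof of Theorem 4.1

**Lemma 7.3.** *In Algorithm 1, let $\Delta_l$ be the contribution of stage $l$ to $D_n$.*

*(i) Given the earlier stages, the bounded Lipschitz distance between the law of $\Delta_l$ and $N(0,t_lM(\xi_l))$ tends to zero uniformly. For $l<k$, $b_l=\sqrt{1-e}\,\Delta_l+o_p(1)$. Also $M_n=\sum_lt_lM(\xi_l)+O(1/n)$.*

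*(ii) If $(M_n,D_n)\to(M,D)$ in law along a subsequence, then $n\,\mathrm{MSE}[\tilde\beta]$ tends along it to the expectation of (3).*

*Proof.* Given the past, a stage is a fixed design with bounded regressors, so Lindeberg's theorem applies uniformly. For $l<k$, each support point receives a number of runs of order $n$, so (4) gives the claim about $b_l$. The claim about $M_n$ is the rounding error.

For (ii), note that $M_n^{-1}$ is bounded for large $n$ because of the first stage. Split each error into a bounded centered part and a centered part of small variance. This writes $M_nU_n=n^{-1/2}\sum_jf_j\varepsilon_j$ as a martingale bounded in $L^4$ plus one that is uniformly small in $L^2$. Hence $|U_n|^2$ is uniformly integrable. The law of $(M_n,D_n,U_n)$ is free of $\beta$, so Theorem 2.1 gives the result. $\square$

Suppose $e<1$ and the matrices $M(\xi_l)$ are almost everywhere continuous in their arguments. By (i) and induction on $l$, the limit $(M,D)$ is obtained by running the same rules on Gaussian increments.

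In particular, take two stages with $M(\xi_1)=I$, and write $\sqrt{t_1}\,G$ for the limit of $\Delta_1$. Then $E[DD^T\mid G]=M+t_1(GG^T-I)$, so the limiting MSE is
$$\Sigma=EM^{-1}+(1-e)\,t_1E[M^{-1}(GG^T-I)M^{-1}]. \tag{8}$$

To prove the theorem, reparametrize so that $M(\xi)=I$. Some support point $x_0$ has $r=|f(x_0)|^2\ge p\ge2$. Put $A=f(x_0)f(x_0)^T-I$. Use $\xi$ for half of the runs, and set
$$\theta=b_1/|b_1|,\qquad u=\theta^TA\theta-\operatorname{tr}A/p,$$
with $u=0$ if $b_1=0$. For the second half use $(1-2tu)\xi+2tu\,\delta_{x_0}$, where $\delta_{x_0}$ is the point mass at $x_0$. This is a design when $t>0$ is small.

In the limit $\theta=G/|G|$, $Eu=0$ and $M=I+tuA$. The identity $E[(\theta^TA\theta)\theta\theta^T]=\{2A+(\operatorname{tr}A)I\}/\{p(p+2)\}$ gives
$$C:=E[u(GG^T-I)]=\frac2{p+2}\Big(A-\frac{\operatorname{tr}A}pI\Big).$$
By (8), $\Sigma=I-(1-e)\,t\,AC+O(t^2)$. The eigenvalues of $(p+2)AC/2$ are $r(r-1)(1-1/p)$ and $r/p$, and both are positive. A small $t>0$ proves the theorem. $\square$

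For (1), apply (8) with $t_1=4/5$. Here $M$ is diagonal, with entry $6/5$ for the larger $|G_i|$ and $4/5$ for the smaller. The larger and smaller of $G_1^2,G_2^2$ have means $1\pm2/\pi$. Hence
$$\frac{\operatorname{tr}\Sigma}2=\frac{25}{24}\Big\{1-\frac{2(1-e)}{3\pi}\Big\}.$$
For Laplace errors $e=1/2$, and the median satisfies (4).

### 7.4 Proof of Theorem 4.2

The first lemma is a one-sided form of Peng's central limit theorem [17]. Its proof uses Krylov's smoothing method [12].

**Lemma 7.4.** *For any sequential designs and any bounded Lipschitz $\varphi$,*
$$\liminf_nE\varphi(M_n,D_n)\ge\inf_{\text{controls}}E\varphi(M,D).$$

*Proof.* For $t\ge0$ let
$$H(t,m,z)=\inf_{\text{controls}}E\varphi\Big(m+\int_0^tA_s\,ds,\ z+\int_0^tA_s^{1/2}dW_s\Big).$$
This function is bounded, Lipschitz in $(m,z)$ and uniformly continuous in $t$. Use a constant $A\in\mathcal M$ for time $s$. Then continue with a nearly optimal control, chosen on a fine countable partition of the state space. This shows that
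$$H(t+s,m,z)\le EH(t,m+sA,z+A^{1/2}W_s).$$

The inequality is preserved by averaging over translations in $(m,z)$ and forward translations in $t$. It therefore holds for a function $\tilde H$ that is uniformly as close to $H$ as desired and has bounded derivatives of all orders. Letting $s\to0$ gives
$$\partial_t\tilde H\le\operatorname{tr}(A\nabla_m\tilde H)+\tfrac12\operatorname{tr}(A\nabla_z^2\tilde H)\qquad(A\in\mathcal M).$$

Evaluate $\tilde H$ at time $1-j/n$ and at the $j$th partial sums of $M_n$ and $D_n$. Apply Taylor's formula and the last inequality with $A=f_jf_j^T$. The conditional mean of the $j$th increment is at least
$$-O\big(n^{-3/2}+E\min\{\zeta^2/n,\ |\zeta|^3/n^{3/2}\}\big)=-o(1/n),$$
uniformly in $j$. Summing gives $E\tilde H(0,M_n,D_n)\ge\tilde H(1,0,0)-o(1)$. Now let $\tilde H\to H$. $\square$

The singularity of $c$ is handled as follows. Fix a nonsingular $M_0\in\mathcal M$. For $0<\alpha\le1/2$ put $m_\alpha=\alpha M_0+(1-\alpha)m$ and
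$$c_\alpha(m,z)=e\operatorname{tr}m_\alpha^{-1}+(1-e)\big\{(1-\alpha)|m_\alpha^{-1}z|^2+\alpha\operatorname{tr}(m_\alpha^{-2}M_0)\big\}.$$
For a control, $Ec_\alpha(M,D)$ is the cost of another control. The latter uses $M_0$ on $[0,\alpha]$ and then a time-rescaled copy of the former. Hence $Ec_\alpha(M,D)\ge V(e)$ for every control.

Next, $\alpha\operatorname{tr}(m_\alpha^{-2}M_0)\le\operatorname{tr}m_\alpha^{-1}\le2\operatorname{tr}m^{-1}$. Also $(1-\alpha)m_\alpha^{-1}m=I-\alpha m_\alpha^{-1}M_0$ has norm at most $1+\|M_0^{-1}\|\|M_0\|$. So $c_\alpha$ is at most a constant multiple of $c$, uniformly in $\alpha$. By dominated convergence, for any random pair with $Ec(M,D)<\infty$,
$$Ec_\alpha(M,D)\to Ec(M,D)\qquad(\alpha\to0). \tag{9}$$

*Lower bound.* Take a subsequence of designs whose maximum risks tend to a finite limit $R$, and draw $\beta$ as in Theorem 2.1. The triples $(M_n,D_n,U_n)$ are tight. Let $(M,D,U)$ be a limit in law. Fatou's lemma and Theorem 2.1 give $R\ge E|U|^2=Ec(M,D)$.

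The function $c_\alpha\wedge K$ is bounded and Lipschitz on $\mathcal M\times\mathbb R^p$, and it extends with these properties to the whole space. Controls have uniformly bounded fourth moments, and $c_\alpha$ grows at most quadratically in $z$. So the infimum of $E(c_\alpha\wedge K)$ over controls is at least $V(e)-o(1)$ as $K\to\infty$. Lemma 7.4 now gives $Ec_\alpha(M,D)\ge V(e)$ for the limit pair. By (9), $R\ge V(e)$.

*Upper bound.* For $e=1$ use the FOD. Let $e<1$. By (9) there is a nearly optimal control that equals $M_0$ on an initial interval. Keep that interval, and approximate the rest in $L^1(dt\times P)$ in three steps.

1. On each interval of a fine grid, use the average of the control over the preceding interval.
2. Replace each value by its conditional expectation given finitely many past increments of $W$, refining the grid as needed.
3. Approximate each resulting function of these increments by $M(\xi)$, where $\xi$ has a fixed finite support on which $f$ spans $\mathbb R^p$, and its weights are continuous and bounded away from zero.

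Convexity keeps all values in $\mathcal M$. The bound $\|A^{1/2}-A'^{1/2}\|^2\le\|A-A'\|$ shows that $D$ converges in $L^2$. The initial interval keeps $M^{-1}$ bounded, so the costs converge.

The approximating control is carried out by Algorithm 1, with $\{(1-e)M(\xi_l)\}^{-1/2}b_l$ in place of the $l$th increment of $W$. By Lemma 7.3, its risk tends to the cost of that control. $\square$

### 7.5 Proof of Theorem 4.3

The lower bound requires showing that a control cannot move $D$ far from a standard normal vector without moving $M$ far from $I$. Completing the quadratic variation of a martingale is a standard device [2], and related multivariate couplings appear in [4]. Let $\|\cdot\|_1$ denote the trace norm.

**Lemma 7.5.** *For any control there is $G\sim N(0,I)$, on an extended probability space, with $E|D-G|^2\le E\|M-I\|_1$.*

*Proof.* Let $Y_t=\int_0^tP_sA_s^{1/2}dW_s$, where $P_s$ is an orthogonal projection that starts at $I$. Whenever the quadratic variation $\langle Y\rangle_s$ acquires the eigenvalue one on the range of $P_s$, remove the corresponding eigenspace from that range. There are at most $p$ such changes. Removed vectors remain eigenvectors with eigenvalue one, so $\langle Y\rangle_1\preceq I$.

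With an independent $Z\sim N(0,I)$, put $G=Y_1+(I-\langle Y\rangle_1)^{1/2}Z$. The bounded martingale $\exp(iw^TY_t+w^T\langle Y\rangle_tw/2)$ shows that $E\exp(iw^TG)=\exp(-|w|^2/2)$.

Let $w$ be a unit vector removed at time $\tau$. Then $P_sw=w$ for $s<\tau$, so $\int_0^\tau w^TA_sw\,ds=1$. Summing over an orthonormal basis of removed vectors gives
$$\int_0^1\operatorname{tr}\{(I-P_s)A_s\}\,ds=\operatorname{tr}\{(I-P_1)(M-I)\}.$$
The left side has expectation $E|D-Y_1|^2$. On the range of $P_1$, the quadratic forms $\langle Y\rangle_1$ and $M$ agree. Hence $\operatorname{tr}(I-\langle Y\rangle_1)=\operatorname{tr}\{P_1(I-M)\}$. Adding the two contributions,
$$E|D-G|^2=E\operatorname{tr}\{(I-2P_1)(M-I)\}\le E\|M-I\|_1.\qquad\square$$

A second fact is elementary. If $zz^T\preceq K^2N$, then for all $w$,
$$w^TG\le|w|\,|G-z|+K(w^TNw)^{1/2}.$$
Applying the Cauchy–Schwarz inequality and taking $w=(I+N)^{-1}G$ gives
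$$G^T(I+N)^{-1}G\le|G-z|^2+K^2. \tag{10}$$

*Lower bound.* Take a control with finite cost, and put
$$a_1=E(\operatorname{tr}M^{-1}-p)/p,\qquad a_2=E|M^{-1}D|^2/p.$$
Its cost is $p\{e+ea_1+(1-e)a_2\}$. If $\lambda_i$ are the eigenvalues of $M$, then (2) and the Cauchy–Schwarz inequality give
$$\operatorname{tr}M^{-1}-p\ \ge\ \sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\ \ge\ \frac{\|M-I\|_1^2}p. \tag{11}$$
By Lemma 7.5, $E|D-G|^2\le p\sqrt{a_1}$. Since $E|D|^2=E\operatorname{tr}M\le p$, also $E[D^TM^{-1}D]\le p\sqrt{a_2}$.

Apply (10) with $N=M\in\mathcal M$, $z=D$ and $K^2=D^TM^{-1}D$. This yields
$$\kappa\le\sqrt{a_1}+\sqrt{a_2}\le\Big\{\frac{ea_1+(1-e)a_2}{e(1-e)}\Big\}^{1/2},$$
which is the lower bound.

*Upper bound.* Apply Lemma 7.3 to Algorithm 2. Every subsequence has a further subsequence with limit
$$M=(1-\delta)I+\delta N,\qquad D=\sqrt{1-\delta}\,G+(\delta N)^{1/2}Z,$$
where $Z$ is standard normal and independent of $(G,N)$. If $e<1$, then $N$ attains the minimum in (6), because being a minimizer is a closed condition that is invariant under scaling of $b$. If $e=1$, the terms involving $D$ have coefficient zero.

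Since $\delta\le1/3$, we have $M^2\succeq2\delta(1-\delta)(I+N)$. Also $M\succeq(1-\delta)I$ and $\operatorname{tr}N\le p$. Therefore
$$\frac{Ec(M,D)}p\le\frac e{1-\delta}+(1-e)\Big\{\frac\kappa{2\delta}+\frac\delta{(1-\delta)^2}\Big\}\le e+\frac{9\delta}4+\frac\kappa{2\delta}=e+\frac32\sqrt{2\kappa}.$$
This bounds the limiting risk of Algorithm 2. By Theorem 4.2 it also bounds $v(e)$. $\square$

### 7.6 Proof of Theorem 5.1

*(a)* In the spherical model $\mathcal M=\{M\succeq0:\operatorname{tr}M\le p\}$. By (2), this contains the set $\mathcal M$ of every standardized model, which proves the first claim.

Use $\xi^*$ for a fraction $1-\delta$ of the runs, and put the rest at $\sqrt p\,b/|b|$. In the limit, $D$ is an eigenvector of $M$ with eigenvalue $\lambda=1+(p-1)\delta$. The other eigenvalues equal $1-\delta$, and $E|D|^2=p$. The risk ratio is therefore
$$\frac ep\Big(\frac{p-1}{1-\delta}+\frac1\lambda\Big)+\frac{1-e}{\lambda^2}. \tag{12}$$
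Taking $p\delta=\{2(1-e)p/e\}^{1/3}$ gives the expansion as an upper bound.

Conversely, let $\lambda$ be the largest eigenvalue of $M$ under any control. By (11) and the arithmetic–geometric mean inequality,
$$c(M,D)-ep\ \ge\ e(\lambda-2)+(1-e)\frac{|D|^2}{\lambda^2}\ \ge\ 3\Big\{\frac{e^2(1-e)|D|^2}4\Big\}^{1/3}-2.$$
Consider controls whose cost is within one of $V(e)$. The upper bound forces $a_1\to0$, so $E|D-G|^2=o(p)$. Hence $|D|^2/p\to1$ in probability, and Fatou's lemma gives the matching lower bound.

*(b)* By Theorem 4.3 it is enough to show that $\kappa\to0$. As in Elfving's theorem [5], suppose $z=\int f\,d\nu$ for a signed measure $\nu$ of total variation at most $K$. The design $\xi$ proportional to $|\nu|$ then satisfies $zz^T\preceq K^2M(\xi)$, so (10) applies.

In the weighing model take $z=G$ and $K=\max_i|G_i|$. This gives $\kappa=O(p^{-1}\log p)$.

In the quadratic model take the cube to be $[-1,1]^s$, and take $\xi^*$ invariant under its symmetries. The products $x_ix_j$, $i<j$, are then orthogonal to one another and to $1$, $x_k$ and $x_k^2$. They have a common second moment $m\le1$. So the standardized coordinates of $f$ may be taken to be $x_ix_j/\sqrt m$, together with $2s+1$ linear combinations of $1,x_k,x_k^2$.

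Let $G_{ij}$ be the coordinates of $G$ that correspond to the products, and let $K=s^{4/5}$. Let $R$ be the symmetric matrix with zero diagonal and entries $R_{ij}=\sin\{\pi G_{ij}/(2K)\}$. Its entries above the diagonal are independent and symmetric, so $E\operatorname{tr}R^4=O(s^3/K^4)\to0$. Thus, with probability tending to one, $\|R\|\le1$ and $\max|G_{ij}|\le K$.

On this event, let $Q_\pm$ be the law of the vector of signs of an $N(0,I\pm R)$ variable. Under $Q_\pm$, each $x_k$ has mean zero and $x_k^2=1$. The mean of $x_ix_j$ is $\pm(2/\pi)\arcsin R_{ij}=\pm G_{ij}/K$. The measure $\nu=K\sqrt m\,(Q_+-Q_-)/2$ has total variation at most $K$, and $z=\int f\,d\nu$ equals $G$ on the product coordinates and zero elsewhere.

Off the event, bound the minimum in (6) by $|G|^2$. By (10),
$$p\kappa\le2s+1+K^2+o(p)=o(p).$$

*(c)* After standardization and a rotation, the vectors $f(x_i)/\sqrt p$ form the standard basis. So $\mathcal M$ consists of the nonnegative diagonal matrices of trace $p$. By the Cauchy–Schwarz inequality,
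$$\kappa\ge\frac{E(\sum_i|G_i|)^2}{2p^2}\ge\frac1\pi.$$
Theorem 4.3 gives the first lower bound.

For the second, fix a control of finite cost. Let $X$ be the $i$th coordinate of $D$, and put $\tau=M_{ii}$, $m_i=E\tau$ and $h=1/E\tau^{-1}$. Let $X'$ be the value of the same coordinate martingale, stopped when its quadratic variation reaches $h$. Then $EX'^2=E(\tau\wedge h)\ge h/2$ by Jensen's inequality, and $EX'^4\le3h^2$. Therefore
$$E|X|\ge E|X'|\ge\frac{(EX'^2)^{3/2}}{(EX'^4)^{1/2}}\ge\sqrt{h/24}.$$
Hölder's inequality and $EX^2=m_i$ give $(E|X|)^4\le m_i^3E(X^2/\tau^2)$. The cost of coordinate $i$ is thus at least
$$\frac eh+\frac{(1-e)h^2}{576\,m_i^3}\ \ge\ \frac3{m_i}\Big\{\frac{e^2(1-e)}{2304}\Big\}^{1/3}\ \ge\ \frac{\{e^2(1-e)\}^{1/3}}{5m_i}.$$
Since $\sum_im_i=p$, we have $\sum_i1/m_i\ge p$, and the bound follows.

For the upper bound put $k=e^{-2/3}$ and $h=1/(2\sqrt k)$. Use one design point at a time, so that the $i$th coordinate of $D$ is an independent Brownian motion evaluated at time $M_{ii}$. First bring every $M_{ii}$ to $h$. Then take $i=1,\dots,p-1$ in turn, as long as time remains, and sample point $i$ until its coordinate of $D$ is zero or $M_{ii}=kh$. Give any remaining time to point $p$.

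Without the time limit, the values $M_{ii}/h$, $i<p$, are independent copies of
$$T=k\wedge\inf\{t\ge1:W_t=0\},$$
where $W$ is now a scalar Brownian motion. For $1\le t<k$, the arcsine law gives $P(T>t)=(2/\pi)\arcsin t^{-1/2}\le t^{-1/2}$. So $ET\le2\sqrt k-1$ and $hET<1$.

By the law of large numbers, time runs out early with probability $o(1)$ as $p\to\infty$. That event contributes $o(p)$ to the cost, because $c(M,D)\le p/h+|D|^2/h^2$ and $E|D|^4\le3p^2$. Point $p$ costs at most $1/h$, since its allocation is independent of its own Brownian motion. Finally, $W_T=0$ unless $T=k$, and $EW_T^2=ET$. Each other point therefore costs at most
$$\frac eh+\frac{ET}{hk^2}\le2e\sqrt k+\frac4k=6e^{2/3}.\qquad\square$$
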